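\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}

\title{The spherical ensemble generalizes exactly to the symplectic manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which compact manifolds carry an analogue of the spherical ensemble: a family of Hermitian Determinantal Point Processes that has a bulk scaling limit, and whose smooth linear statistics have variance of the smallest possible order $N^{1-2/d}$. Such a family exists if and only if the manifold is symplectic. The best constant in the variance is the value of a variational problem over symplectic forms, and the constant of the spherical ensemble is attained if and only if the metric is almost K\"ahler. On all the other manifolds, the local fluctuations of the harmonic ensemble have the optimal order. The same characterization holds for the Wasserstein distance between the smoothed empirical measure and the volume.
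\end{abstract}

\noindent\textbf{Keywords:} Determinantal Point Process $\cdot$ Harmonic ensemble $\cdot$ Spherical ensemble $\cdot$ Symplectic manifold

\section{Introduction}

Determinantal Point Processes (DPPs) are a standard way of drawing $N$ random points that cover a manifold evenly. The two basic examples are the harmonic ensemble, which is built from eigenfunctions of the Laplacian on any compact manifold, and the spherical ensemble, which lives on $\mathbb{S}^2$. Garc\'ia Arias \cite{GA1}, following \cite{BGM}, measured their equidistribution with the Wasserstein distance $W_2$. The optimal rate $N^{-1/d}$ is now known for both, for every $W_p$ with $p<\infty$, and in the harmonic case on every manifold of dimension $d\geq2$ \cite{GA2}.

That rate is dictated by the spacing of the points, and it hides a real difference between the two processes. The difference appears in the variance of smooth linear statistics, which is the input of the proofs in \cite{GA1}. For the harmonic ensemble this variance is $O(N^{1-1/d})$ \cite{TGG}, and the order is exact on two-point homogeneous manifolds \cite{GA1,LMO}. For the spherical ensemble it is bounded \cite{LMO,RV}, which is the case $d=2$ of the better order $N^{1-2/d}$.

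One would therefore like to have a spherical ensemble on every manifold. The difficulty of extending it is noted in \cite{GA1}, and a proposal for even-dimensional spheres is made in \cite{BE}. The order $N^{1-2/d}$ has been reached on complex manifolds with a positive line bundle \cite{Berman,LB}, and by Kordyukov on prequantized symplectic manifolds \cite{Kor1,Kor2}. Jittered sampling reaches it everywhere, but it is tied to a partition and has no scaling limit around a point. We show that once a scaling limit is required, the symplectic structure in these constructions is necessary. No symmetry of the manifold is assumed, and the kernel need not come from a differential operator.

The idea is to recover a symplectic form from the process. The phase of $K(x,y)K(y,z)K(z,x)$ on small triangles is a cocycle, and averaging it gives a closed $2$-form. In the scaling limit this form becomes a constant magnetic field. If the field is degenerate, the fluctuations are at least those of the harmonic ensemble. If the fluctuations are small, the Pfaffian of the field is quantized, and so it cannot degenerate anywhere. Our contributions are the following:
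\begin{itemize}
\item DPPs with a bulk limit and variance $O(N^{1-2/d})$ exist if and only if the manifold is symplectic. This excludes every sphere other than $\mathbb{S}^2$, and it distinguishes some homeomorphic manifolds.
\item On a manifold that is not symplectic, every bulk limit fluctuates, on an open set of base points, at least as much as that of the harmonic ensemble. Globally, the order $N^{1-2/d}$ can be approached arbitrarily well but is never attained.
\item We find the best constant in the variance for every Riemannian metric, and characterize the almost K\"ahler metrics by it.
\item We translate the characterization to the Wasserstein distance.
\end{itemize}

\section{Background}

We work on a smooth compact connected Riemannian manifold $(\M,g)$ without boundary, of dimension $d\geq1$, scaled to have $\Vol(\M)=1$. The Laplacian $\Delta\geq0$ has eigenvalues $0=\lambda_0<\lambda_1\leq\cdots$ and real orthonormal eigenfunctions $\varphi_m$. Balls in $\M$ are written $D(x,r)$, and $D_R$ is the centered ball in a Euclidean space. Inner products are linear in the second variable. Test functions are real, and $X(f)=\sum_{x\in X}f(x)$.

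\subsection{Determinantal Point Processes}

All our DPPs have a Hermitian kernel. By the Macchi--Soshnikov theorem \cite{HKPV,Sos} it can be written
\[
K(x,y)=\sum_j\kappa_jf_j(x)\overline{f_j(y)},\qquad 0\leq\kappa_j\leq1,\quad \sum_j\kappa_j<\infty,
\]
with orthonormal Borel functions $f_j$ and a series that converges at every point. The joint intensities are $\rho_m(x_1,\dots,x_m)=\det(K(x_i,x_j))$, and
\begin{equation}\label{eq:var}
\Var X(f)=\int f^2\delta\,dx+\frac12\iint|f(x)-f(y)|^2|K(x,y)|^2\,dx\,dy,
\end{equation}
where $\delta(x)=K(x,x)-\int|K(x,y)|^2dy\geq0$. When $K$ is the kernel of a projection $P$ of rank $N$, there are exactly $N$ points, $\delta=0$, and $\Var X(f)=\|(1-P)fP\|_{\HS}^2$.

Replacing $K(x,y)$ by $\overline{c(x)}K(x,y)c(y)$ with $|c|=1$ does not change the process. We call this a change of gauge. It also preserves the \emph{cycle products}, defined for any kernel $G$ by
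\[
C_G(u_1,\dots,u_m)=G(u_1,u_2)G(u_2,u_3)\cdots G(u_m,u_1).
\]
A positive semi-definite kernel can be written $G(u,v)=\langle e_u,e_v\rangle$, with vectors $e_u$ spanning a Hilbert space. The rank one operators $E_u=\langle e_u,\cdot\rangle e_u$ satisfy
\begin{equation}\label{eq:gram}
\begin{aligned}
C_G(u_1,\dots,u_m)&=\tr(E_{u_1}\cdots E_{u_m}),\\
\|E_u-E_v\|_{\HS}^2&=\big(G(u,u)-G(v,v)\big)^2+2\big(G(u,u)G(v,v)-|G(u,v)|^2\big).
\end{aligned}
\end{equation}
So the first two intensities control the continuity of all the cycle products.

\subsection{Bulk limits}

A \emph{family} is a sequence of DPPs $X_N$ with kernels $K_N$, where $N$ runs over an infinite set of positive integers. We always write $h=N^{-1/d}$. The family \emph{has a bulk limit} if, for every $m\geq1$,
\begin{equation}\label{eq:bulk}
N^{-m}\rho^N_m\big(\exp_x(hu_1),\dots,\exp_x(hu_m)\big)\longrightarrow R_m(x;u_1,\dots,u_m)
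\end{equation}
uniformly for $x\in\M$ and bounded $u_i\in T_x\M$, where $R_m$ is jointly continuous and $R_1=1$. For projection DPPs, $N$ is taken to be the number of points.

This is the usual form of bulk universality, except that the limit is not prescribed and may depend on $x$. It holds for the spherical ensemble and for the variations on the torus in \cite{GA1}. It also holds for the harmonic ensemble, the DPP of the projection $\one_{[0,L^2]}(\Delta)$, on every $\M$ \cite{Hor,KS}. In that case the limit kernel is the Fourier transform of the indicator of a ball.

The limit is always translation invariant. Indeed, given $a\in T_x\M$ and $x_N=\exp_x(ha)$, we have $\exp_x(h(a+u))=\exp_{x_N}(hu_N)$ with $(x_N,u_N)\to(x,u)$. Applying \eqref{eq:bulk} at $x$ and at $x_N$ gives
\begin{equation}\label{eq:stat}
R_m(x;u_1+a,\dots,u_m+a)=R_m(x;u_1,\dots,u_m).
\end{equation}
By Lemma \ref{lem:limit} below, these are the intensities of a DPP on $T_x\M$, which we denote by $X^x$.

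\subsection{Symplectic forms}

An alternating form $B$ of rank $2r$ on a Euclidean space of dimension $d$ can be written, in a suitable orthonormal basis, as
\begin{equation}\label{eq:normal}
B=\sum_{j=1}^r b_j\,du_{2j-1}\wedge du_{2j},\qquad b_j>0.
\end{equation}
We put $\Pf B=|\det B|^{1/2}$. If $B$ is nondegenerate we write $d=2n$, so that $\Pf B=b_1\cdots b_n$, and we define
\[
\|B^{-1}\|_1=\sum_{j=1}^n\frac{2}{b_j},\qquad g_B=\sum_{j=1}^nb_j\,(du_{2j-1}^2+du_{2j}^2).
\]
The metric $g_B$ is the absolute value of the matrix of $B$, so it depends smoothly on $B$.

The manifold is \emph{symplectic} if it has a smooth closed nondegenerate $2$-form $\omega$. The metric is \emph{almost K\"ahler} if $g=g_\omega$ for some such form. Let $\Omega(\M)$ be the set of continuous $2$-forms that are closed as distributions and have $\Pf\omega=1$ everywhere. It is nonempty exactly when $\M$ is symplectic. One direction follows by smoothing. The other follows from Moser's theorem \cite{Moser}, by which two volume forms with the same integral differ by a diffeomorphism.

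\subsection{Weyl operators}

We will use two classical results.

\begin{proposition}[\cite{Barg}]\label{prop:barg}
Let $U_a$, $a\in\R^d$, be unitary operators on a separable Hilbert space. Assume that $U_aU_b$ is a multiple of $U_{a+b}$, and that $U_a\to I$ strongly as $a\to0$. Then, after multiplying each $U_a$ by a phase, $a\mapsto U_a$ is strongly continuous and $U_aU_b=e^{-\frac i2B(a,b)}U_{a+b}$ for a real alternating form $B$.
\end{proposition}

For $B$ as in \eqref{eq:normal}, let $Z=\ker B$. Let $W$ be the Schr\"odinger representation of $Z^\perp$ on $L^2(\R^r)$, with $W(a)W(b)=e^{\frac i2B(a,b)}W(a+b)$. For $\tau\in Z$ define
\[
\pi_\tau(f)=\int_{Z^\perp}\int_Z f(v+z)\,e^{i\langle\tau,z\rangle}W(v)\,dz\,dv .
\]
The integral over a zero-dimensional space is the evaluation at $0$.

\begin{proposition}\label{prop:planch}
With $\gamma=b_1\cdots b_r/(2\pi)^{d-r}$, the map $f\mapsto(\pi_\tau(f))_\tau$ extends to a unitary operator from $L^2(\R^d)$ onto $L^2(Z,\gamma\,d\tau;\HS)$. If $k\in L^2$, $f\in L^1\cap L^2$ and $Gf(u)=\int e^{\frac i2B(u,v)}k(u-v)f(v)\,dv$, then $\pi_\tau(Gf)=\pi_\tau(k)\pi_\tau(f)$.
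\end{proposition}

This is \cite[Section 1.3]{Fol} on $Z^\perp$, combined with the ordinary Plancherel theorem on $Z$.

\subsection{Wasserstein distance}

We write $W_2$ for the quadratic Wasserstein distance, and $\mu_N=\frac1N\sum_{x\in X_N}\delta_x$. For a probability measure $\mu$, $0<t\leq1$ and a Lipschitz function $f$,
\begin{gather}
W_2^2(e^{-t\Delta}\mu,\Vol)\leq4\sum_{m\geq1}\frac{e^{-2\lambda_mt}}{\lambda_m}\Big|\int\varphi_m\,d\mu\Big|^2,\qquad W_2^2(\mu,e^{-t\Delta}\mu)\lesssim t,\label{eq:smooth}\\
\Big|\int f\,d\mu-\int f\,dx\Big|\leq\Lip(f)\,W_2(\mu,\Vol).\label{eq:dual}
\end{gather}
The first inequality is Peyre's \cite{Peyre}. The two bounds in \eqref{eq:smooth} are the two halves of the smoothing inequality \cite{Borda} used in \cite{GA1}.

\section{Main results}

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\M$ is symplectic.
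\item[(ii)] There is a family of DPPs on $\M$ with a bulk limit such that $\Var X_N(f)=O(N^{1-2/d})$ for each $f\in C^\infty(\M)$.
\item[(iii)] There is a family of projection DPPs on $\M$ with a bulk limit and $K_N(x,x)=N$ such that, uniformly in $f\in C^\infty(\M)$,
\[
\Var X_N(f)\lesssim N^{1-\frac2d}\int_\M|\nabla f|^2 .
\]
\end{enumerate}
\end{theorem}

Condition (iii) lists the properties of the spherical ensemble. The processes that satisfy it are essentially those of \cite{Kor1,Kor2}. The new implication is that (ii) forces (i).

\begin{corollary}\label{cor:examples}
A family as in (ii) never exists in odd dimension, and it exists on a surface if and only if the surface is orientable. Among the two-point homogeneous manifolds it exists only on $\mathbb{CP}^n$, including $\mathbb{S}^2=\mathbb{CP}^1$. There are two homeomorphic $4$-manifolds such that it exists on the first for every metric, and on the second for none.
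\end{corollary}

At the level of the bulk limit the obstruction has a definite size.

\begin{theorem}\label{thm:local}
Assume that $\M$ is not symplectic, and take any family with a bulk limit. There is a nonempty open set, equal to $\M$ if $d$ is odd, such that for every $x$ in it, every nonzero $f\in C_c^\infty(T_x\M)$ and all $R\geq2$,
\[
\Var X^x\big(f(\cdot/R)\big)\gtrsim R^{d-1},\qquad \Var X^x(\one_{D_R})\gtrsim R^{d-1}\log R,
\]
with constants independent of $R$.
\end{theorem}

The bulk limit of the harmonic ensemble has exactly these orders. The limits we construct on symplectic manifolds have orders $R^{d-2}$ and $R^{d-1}$. Thus the harmonic ensemble is locally optimal if and only if the manifold is not symplectic.

To state the sharp constant, fix a smooth isometric embedding $F=(F_j)$ of $\M$ in a Euclidean space, translated so that $|F|\geq1$. For a family define
\[
\mathcal V=\liminf_{N\to\infty}N^{\frac2d-1}\sum_j\Var X_N(F_j).
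\]
Since $\sum_j|\nabla F_j|^2=d$, the asymptotics $\Var X_N(f)\to\frac1{4\pi}\int|\nabla f|^2$ of the spherical ensemble \cite{RV} correspond to $\mathcal V=\frac d{4\pi}$.

\begin{theorem}\label{thm:constant}
Taking the infimum over all the families on $\M$ with a bulk limit,
\[
\inf\mathcal V=\frac1{4\pi}\inf_{\omega\in\Omega(\M)}\int_\M\|\omega^{-1}\|_1\,dx\;\geq\;\frac d{4\pi},
\]
where $\inf\emptyset=\infty$. Some family has $\mathcal V=\frac d{4\pi}$ if and only if the metric is almost K\"ahler.
\end{theorem}

So on a manifold that is not symplectic the normalized variance tends to infinity. The next result shows that no rate can be added to this statement.

\begin{theorem}\label{thm:slow}
Let $\psi(N)\to\infty$. On every $\M$ there is a family of projection DPPs with the same bulk limit as the harmonic ensemble and $\Var X_N(f)\leq\psi(N)N^{1-2/d}\Lip(f)^2$.
\end{theorem}

Finally, the Wasserstein distance detects the symplectic structure once the empirical measure has been smoothed.

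\begin{theorem}\label{thm:wass}
\leavevmode
\begin{itemize}
\item If $\M$ is symplectic, the family in Theorem \ref{thm:main}(iii) satisfies $\mathbb{E}W_2(\mu_N,\Vol)\lesssim N^{-1/d}$, and $\mathbb{E}W_2^2(e^{-t\Delta}\mu_N,\Vol)\lesssim t^{-d/2}N^{-1-2/d}$ for $0<t\leq1$.
\item Otherwise, every family of projection DPPs with a bulk limit has $N^{1+2/d}\,\mathbb{E}W_2^2(e^{-t\Delta}\mu_N,\Vol)\to\infty$ for each $t>0$.
\end{itemize}
\end{theorem}

\section{Proofs}

This section contains the obstruction. The constructions are in Sections \ref{sec:landau} and \ref{sec:slow}.

\subsection{Stationary kernels}

A stationary DPP need not have a translation invariant kernel, as the Ginibre process shows. Invariance up to gauge is often taken as a hypothesis, for instance in \cite{Bjo}, but we have to deduce it from \eqref{eq:stat}. The use of cycles without chords comes from the principal minor assignment problem \cite{RKT}.

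\begin{lemma}\label{lem:magnetic}
Let $G$ be a positive semi-definite kernel on $\R^d$, not necessarily measurable, with $G(u,u)=1$. Assume that its principal minors are continuous and translation invariant. Then, after a change of gauge,
\begin{equation}\label{eq:magnetic}
G(u,v)=e^{\frac i2B(u,v)}k(u-v),
\end{equation}
where $B$ is a real alternating form, $k$ is continuous and $k(0)=1$. The minors of orders two and three determine $B$ up to sign.
\end{lemma}

\begin{proof}
By \eqref{eq:gram}, the map $u\mapsto E_u$ and the cycle products are continuous. The minors of order two show that $|G|$ is translation invariant. Join $u$ and $v$ by an edge when $G(u,v)\neq0$. Nearby points are joined, so this graph is connected.

We claim that $C_G(u_1,\dots,u_m)$ is translation invariant, and argue by induction on $m$. This is clear if $m\leq2$ or if a factor vanishes. If a point is repeated, $C_G$ is the product of two shorter cycle products. If the cycle has a chord $\{u_i,u_j\}$, the same is true of $C_G\,|G(u_i,u_j)|^2$. In the remaining case,
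\[
\det\big(G(u_i,u_j)\big)=2(-1)^{m-1}\operatorname{Re}C_G(u_1,\dots,u_m)+\text{a polynomial in the }|G(u_i,u_{i+1})|^2 .
\]
Then $a\mapsto C_G(u_1+a,\dots,u_m+a)$ has constant real part and constant modulus. It is continuous and takes at most two values, so it is constant.

Fix $a$. By the claim, the unimodular function $G(u+a,v+a)/G(u,v)$ on the edges has product $1$ along every closed path. It is therefore of the form $c_a(u)\overline{c_a(v)}$, and $U_ae_u=c_a(u)e_{u+a}$ defines a unitary operator with $U_aE_uU_a^*=E_{u+a}$. A unitary that commutes with every $E_u$ has each $e_u$ as an eigenvector, with equal eigenvalues at the ends of an edge, so it is a scalar. Hence $U_aU_b$ is a multiple of $U_{a+b}$.

For small $a$, choose the phase of $U_a$ so that $\langle e_0,U_ae_0\rangle=|G(0,a)|$. Then $U_ae_0\to e_0$ as $a\to0$. If $U_ae_u\to e_u$, then
\[
G(v,u)U_ae_v=E_{v+a}U_ae_u\longrightarrow E_ve_u=G(v,u)e_v .
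\]
So the convergence propagates along edges, and $U_a\to I$ strongly. The space is separable because $E_u$ is continuous. Normalize $U_a$ as in Proposition \ref{prop:barg}. Since $e_u$ is a unimodular multiple of $U_ue_0$, we obtain \eqref{eq:magnetic} with $k(w)=\langle U_we_0,e_0\rangle$.

For the uniqueness, let $\alpha$ be the continuous argument of $k$ near $0$ with $\alpha(0)=0$. It is odd. Put $s(a,b)=\alpha(a+b)-\alpha(a)-\alpha(b)$. The arguments of $C_G(0,a,a+b)$ and $C_G(0,b,a+b)$ are $s(a,b)\pm\frac12B(a,b)$. The minors determine their cosines. For small $a,b$ they therefore determine their absolute values, and hence the unordered pair $\{|s(a,b)|,\frac12|B(a,b)|\}$.

Suppose that another kernel with the same minors has a form $B'\neq\pm B$. By symmetry we may assume $B'\neq0$. Choose a product of two small balls near the origin on which the polynomial $B'(B'^2-B^2)$ does not vanish. There $s=\pm\frac12B'$, with a constant sign. Taking differences in $a$ along $v$ and in $b$ along $w$ gives, for all small $v,w$,
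\[
\alpha(a+b+v+w)-\alpha(a+b+v)-\alpha(a+b+w)+\alpha(a+b)=\pm\tfrac12B'(v,w).
\]
The left side is symmetric in $v,w$, so $B'=0$, which is a contradiction.
\end{proof}

We call \eqref{eq:magnetic} a \emph{magnetic kernel} if, in addition, $0\leq G\leq1$ as an operator on $L^2(\R^d)$. Let $\phi_\epsilon\geq0$ be a smooth approximate identity supported in $D_\epsilon$. Then $G\phi_\epsilon\to k$ pointwise and $\|G\phi_\epsilon\|^2\leq\langle\phi_\epsilon,G\phi_\epsilon\rangle\to1$, so $\int|k|^2\leq1$. The structure factor
\[
S(\xi)=1-\int|k(u)|^2\cos\langle\xi,u\rangle\,du
\]
satisfies $S(\xi)\geq S(0)\geq0$. For the corresponding DPP $X$,
\begin{equation}\label{eq:sf}
\begin{aligned}
\Var X(f)&=(2\pi)^{-d}\int|\hat f|^2S\,d\xi,\\
\Var X(\one_{D_R})&=S(0)|D_R|+\int|k(u)|^2\,|D_R\setminus(D_R+u)|\,du.
\end{aligned}
\end{equation}
We say that the kernel is of \emph{Landau type} if $B$ is nondegenerate and $S(0)=0$. The Weyl--Heisenberg ensembles \cite{APRT} are examples. For $B=0$, lower bounds of the following kind are classical \cite{Sos}.

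\begin{lemma}\label{lem:dichotomy}
If a magnetic kernel is of Landau type, then $\Pf B=(2\pi)^n/\nu$ for an integer $\nu\geq1$. If it is not, there are $c>0$ and a unit vector $e$ such that $S(\xi)\geq c\min(1,|\langle\xi,e\rangle|)$ for all $\xi$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:planch}, $G$ is unitarily equivalent to left multiplication by $T_\tau=\pi_\tau(k)$. So $0\leq T_\tau\leq1$ for almost every $\tau$. We have
\[
\langle\phi_\epsilon,G\phi_\epsilon\rangle=\gamma\int_Z\|T_\tau^{1/2}\pi_\tau(\phi_\epsilon)\|_{\HS}^2\,d\tau .
\]
The contractions $\pi_\tau(\phi_\epsilon)$ tend strongly to $I$, so the integrand is at most $\tr T_\tau$ and tends to it. With Fatou's lemma, this shows that $q(\tau)=\gamma\tr T_\tau$ is a probability density on $Z$.

Write $\langle\xi,\cdot\rangle=B(a,\cdot)+\langle\zeta,\cdot\rangle$ with $a\in Z^\perp$ and $\zeta\in Z$. Then $\pi_\tau(e^{i\langle\xi,\cdot\rangle}k)=W(a)T_{\tau+\zeta}W(a)^*$, and
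\begin{equation}\label{eq:trace}
1-S(\xi)=\gamma\int_Z\tr\big(T_\tau W(a)T_{\tau+\zeta}W(a)^*\big)\,d\tau .
\end{equation}
If $Z=0$ there is a single operator $T$, and $S(0)=\gamma\tr(T-T^2)$. For a kernel of Landau type, $T$ is thus a projection. Its rank is $\nu=1/\gamma=(2\pi)^n/\Pf B$.

The second statement is trivial if $S(0)>0$, so assume $Z\neq0$. By \eqref{eq:trace},
\[
S(\xi)\geq1-\int_Z\min\big(q(\tau),q(\tau+\zeta)\big)\,d\tau=\tfrac12\|q-q(\cdot+\zeta)\|_{L^1}.
\]
This norm is at least $1$ when $|\zeta|\geq L_0$, for some $L_0$. For $0<|\zeta|<L_0$, the triangle inequality applied to $\lceil L_0/|\zeta|\rceil$ consecutive translations shows that it is at least $|\zeta|/(2L_0)$. Any unit vector $e\in Z$ now works.
\end{proof}

The next lemma is a version of the inequality between the quantum metric and the Berry curvature of a band \cite{Roy}.

\begin{lemma}\label{lem:heis}
A kernel of Landau type satisfies $\int|u|^2|k(u)|^2\,du\geq\|B^{-1}\|_1$.
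\end{lemma}

\begin{proof}
Assume that the integral is finite, and put $Q(a)=\frac12\int B(a,u)^2|k(u)|^2du$. Let $T$ be the projection of rank $\nu$ from the last proof, and let $\Psi$ be the normalized wedge product of an orthonormal basis of its range. On that range, the eigenvalues of $TW(ta)TW(ta)^*T$ lie in $[0,1]$. By \eqref{eq:trace} their sum is $\nu-\nu t^2Q(a)+o(t^2)$. Their product is therefore
\[
|\langle\Psi,W(ta)^{\otimes\nu}\Psi\rangle|^2=1-\nu t^2Q(a)+o(t^2).
\]
Write $W(ta)^{\otimes\nu}=e^{itA_a}$. The left side is the squared modulus of the characteristic function of $A_a$ in the state $\Psi$. Hence $A_a$ has finite variance, equal to $\nu Q(a)$.

The operators $A_a$ and $A_b$ satisfy the Weyl relations with constant $\nu B(a,b)$, so Heisenberg's inequality gives $Q(a)Q(b)\geq\frac14B(a,b)^2$. For the $j$-th pair of basis vectors in \eqref{eq:normal} this reads
\[
\int u_{2j-1}^2|k|^2\,du\int u_{2j}^2|k|^2\,du\geq b_j^{-2}.
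\]
So the sum of the two integrals is at least $2/b_j$, and we add over $j$.
\end{proof}

\subsection{Limits of the kernels}

For the rest of this section we fix a family with a bulk limit. Let $x_N\to x$, possibly along a subsequence. Identify $T_{x_N}\M$ and $T_x\M$ with $\R^d$ through a smooth local orthonormal frame, and put
\[
G_N(u,v)=N^{-1}K_N\big(\exp_{x_N}(hu),\exp_{x_N}(hv)\big).
\]

\begin{lemma}\label{lem:limit}
Along a further subsequence, all the cycle products of $G_N$ converge locally uniformly to those of a magnetic kernel $G$. The principal minors of $G$ are the functions $R_m(x;\cdot)$.
\end{lemma}

\begin{proof}
The kernels $G_N$ are uniformly bounded for large $N$. By \eqref{eq:gram} and \eqref{eq:bulk}, their rank one operators satisfy $\|E_u-E_v\|_{\HS}^2\to2R_2(x;u,v)$ locally uniformly. This limit is continuous and vanishes on the diagonal. So the cycle products are asymptotically equicontinuous, and the Arzel\`a--Ascoli argument gives a subsequence along which all of them converge locally uniformly.

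Let $G$ be a cluster point of this subsequence for pointwise convergence, which exists by Tychonoff's theorem. It is positive semi-definite and has the required cycle products and minors. By \eqref{eq:stat} and Lemma \ref{lem:magnetic}, a change of gauge puts it in the form \eqref{eq:magnetic}.

It remains to see that $G\leq1$. Let $A_N$ be the compression of $K_N$ to $D(x_N,Rh)$, and $A$ the compression of $G$ to $D_R$. For $m\geq2$ the traces of their powers are integrals of cycle products, so
\[
\tr A^m=\lim\tr A_N^m\leq\lim\tr A_N^2=\tr A^2<\infty .
\]
Letting $m\to\infty$ gives $A\leq1$, and $R$ is arbitrary.
\end{proof}

The kernel $G$ may depend on the choices made. However, $|k(u)|^2=1-R_2(x;0,u)$ and $S$ depend only on $x$, and so does $\pm B$ by Lemma \ref{lem:magnetic}. We write $|k_x|$, $S_x$ and $\pm B_x$. We call $x$ a \emph{Landau point} if $B_x$ is nondegenerate and $S_x(0)=0$.

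\subsection{The symplectic form}

The phase of a triple product is known in physics as the Bargmann invariant, a discrete Berry phase. We convert it into a differential form with the usual map from Alexander--Spanier to de Rham cohomology (see \cite{CM}), smoothed at scale $h$. This requires no regularity of $K_N$.

By \eqref{eq:gram}, \eqref{eq:bulk} and the compactness of $\M$, there is $\varepsilon>0$ such that, for large $N$,
\begin{equation}\label{eq:near}
|N^{-3}C_{K_N}(y_0,y_1,y_2)-1|\leq\tfrac12\qquad\text{if $y_0,y_1,y_2$ lie in a ball of radius $\varepsilon h$.}
\end{equation}
Let $\theta_N(y_0,y_1,y_2)$ be the principal argument of $C_{K_N}(y_0,y_1,y_2)$, taken to be $0$ if the product vanishes. For four points in a ball of radius $\varepsilon h$,
\begin{equation}\label{eq:cocycle}
\theta_N(z,y_1,y_2)-\theta_N(z',y_1,y_2)=\theta_N(z',z,y_1)-\theta_N(z',z,y_2).
\end{equation}
Indeed, this holds modulo $2\pi$ because $K_N$ is Hermitian, and each term has modulus at most $\pi/6$.

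Fix a smooth radial probability density $\eta$ with compact support in $D_\varepsilon$. Let $\eta_N(x,y)$ be $\eta(h^{-1}\exp_x^{-1}y)$, extended by zero and divided by its integral in $y$. It is smooth and $\int d_x\eta_N(x,y)\,dy=0$. Define
\begin{equation}\label{eq:omega}
\omega_N(x)=\iint\theta_N(z,y_1,y_2)\;d_x\eta_N(x,y_1)\wedge d_x\eta_N(x,y_2)\;dy_1\,dy_2,\qquad z\in D(x,\varepsilon h).
\end{equation}

\begin{lemma}\label{lem:form}
Formula \eqref{eq:omega} does not depend on $z$, and it defines a smooth closed $2$-form on $\M$. As sections of $\Lambda^2T^*\M/\{\pm1\}$, the forms $h^2\omega_N$ converge uniformly to $\pm B_x$, which is continuous in $x$.
\end{lemma}

\begin{proof}
By \eqref{eq:cocycle}, changing $z$ adds to $\theta_N$ a function of $y_1$ and a function of $y_2$. Both contribute zero to the integral. We can thus keep $z$ fixed while $x$ ranges over $D(z,\varepsilon h)$. On that ball $\omega_N$ is the differential of the smooth $1$-form
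\[
\iint\theta_N(z,y_1,y_2)\,\eta_N(x,y_1)\,d_x\eta_N(x,y_2)\,dy_1\,dy_2 .
\]

Let $x_N\to x$, and take the subsequence and the kernel $G$ of Lemma \ref{lem:limit}. In the coordinates $\exp_{x_N}(hu)$, the function $h^d\eta_N(w,u)$ tends to $\eta(w-u)$ in $C^1_{\rm loc}$. Choosing $z=x_N$, we get for $a,b\in\R^d$
\[
h^2\omega_N(x_N)(a,b)\longrightarrow\iint\arg C_G(0,u,v)\,\big[\partial_a\eta(u)\partial_b\eta(v)-\partial_b\eta(u)\partial_a\eta(v)\big]\,du\,dv .
\]
By \eqref{eq:near}, $k$ has no zeros in $D_{2\varepsilon}$, so it has there a continuous argument $\alpha$ with $\alpha(0)=0$. By continuity, for $u,v\in D_\varepsilon$,
\[
\arg C_G(0,u,v)=\tfrac12B(u,v)+\alpha(-u)+\alpha(u-v)+\alpha(v).
\]
The terms $\alpha(-u)$ and $\alpha(v)$ integrate to zero. So does $\alpha(u-v)$, because $\int\partial_a\eta(v+w)\partial_b\eta(v)\,dv$ is symmetric in $a,b$, as two integrations by parts show. Since $\int u\,\partial_a\eta(u)\,du=-a$, the first term gives $B(a,b)$.

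We have shown that $h^2\omega_N(x_N)\to\pm B_x$ in the quotient whenever $x_N\to x$, along any subsequence. On a compact space, this implies that the limit is continuous and the convergence is uniform.
\end{proof}

\begin{proposition}\label{prop:key}
Assume that the Landau points are dense. Then $\omega_N$ is a symplectic form for all large $N$. Moreover, there are an integer $\nu\geq1$ and a form $\omega\in\Omega(\M)$, which is a uniform limit of smooth closed forms, such that $\pm B_x=\pm2\pi\nu^{-1/n}\omega_x$ for every $x$.
\end{proposition}

\begin{proof}
The function $\Pf B_x$ is continuous. By Lemma \ref{lem:dichotomy} and density, it takes values in the closed countable set $\{0\}\cup\{(2\pi)^n/\nu:\nu\geq1\}$. As $\M$ is connected, it is constant. It is nonzero at the Landau points, so it equals $(2\pi)^n/\nu$ for some $\nu$. By Lemma \ref{lem:form}, the closed form $\omega_N$ is nondegenerate for large $N$.

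The two forms $\pm B_x$ stay a fixed distance apart. Choosing at each $x$ the one closest to $h^2\omega_N(x)$, for one large $N$, gives a continuous form $B$. For every large $N$, the set where $h^2\omega_N$ is close to $B$ and the set where it is close to $-B$ are open, disjoint, and cover $\M$. So one of them is empty. Hence $B$ is the uniform limit of $\pm h^2\omega_N$ for suitable constant signs, and we take $\omega=\nu^{1/n}B/2\pi$.
\end{proof}

\noindent\textbf{Remark:} If the kernels $K_N$ are real, then $\omega_N=0$ and there are no Landau points. So the optimal order requires complex kernels, even on a symplectic manifold.

\subsection{Lower bounds for the variance}

\begin{proof}[Proof of Theorem \ref{thm:local}]
By Proposition \ref{prop:key}, some nonempty open set contains no Landau points. In odd dimension there are none at all. Let $x$ be a point that is not a Landau point. The bound of Lemma \ref{lem:dichotomy} and \eqref{eq:sf} give
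\[
\Var X^x\big(f(\cdot/R)\big)=\frac{R^d}{(2\pi)^d}\int|\hat f(\xi)|^2S_x(\xi/R)\,d\xi\gtrsim R^{d-1}\int|\hat f(\xi)|^2\min(1,|\langle\xi,e\rangle|)\,d\xi .
\]
For balls we use $|D_R\setminus(D_R+u)|\approx R^{d-1}\min(|u|,R)$ and $\int_{1/R}^1(1-\cos t\langle e,u\rangle)\,t^{-2}dt\leq2\min(|u|,R)$. Then
\[
\frac{\Var X^x(\one_{D_R})}{R^{d-1}}\gtrsim R\,S_x(0)+\int\min(|u|,R)\,|k_x|^2du\gtrsim\int_{1/R}^1\frac{S_x(te)}{t^2}\,dt\gtrsim\log R .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
If $\mathcal V<\infty$, then almost every point is a Landau point, so $\M$ is symplectic. With $\nu$ and $\omega$ as in Proposition \ref{prop:key},
\[
\mathcal V\geq\frac{\nu^{1/n}}{4\pi}\int_\M\|\omega^{-1}\|_1\,dx .
\]
\end{proposition}

\begin{proof}
Pass to a subsequence that realizes the lower limit. In \eqref{eq:var} keep only the pairs $y=\exp_x(hu)$ with $|u|<R$. For them $|F(x)-F(y)|=(1+o(1))h|u|$ and $N^{-2}|K_N(x,y)|^2\to|k_x(u)|^2$ uniformly. Letting $N\to\infty$ and then $R\to\infty$,
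\begin{equation}\label{eq:fatou}
\mathcal V\geq\frac12\int_\M\int_{T_x\M}|u|^2|k_x(u)|^2\,du\,dx .
\end{equation}
Since $|F|\geq1$ and $|F(x)-F(y)|\gtrsim d(x,y)$, formula \eqref{eq:var} also gives
\[
\frac1N\int\delta_N\,dx\lesssim h^2,\qquad\frac1N\iint_{d(x,y)\geq Rh}|K_N(x,y)|^2\,dx\,dy\lesssim R^{-2}.
\]
Adding these and passing to the limit, we find
\[
\int_\M S_x(0)\,dx\leq\int_\M\Big(1-\int_{D_R}|k_x|^2du\Big)dx\lesssim R^{-2}
\]
for every $R$. So at almost every $x$ we have $S_x(0)=0$, and $|k_x|^2$ has a finite second moment. Then $S_x(\xi)=O(|\xi|^2)$, and $x$ is a Landau point by Lemma \ref{lem:dichotomy}. Proposition \ref{prop:key} now applies. The inequality follows from \eqref{eq:fatou} and Lemma \ref{lem:heis}.
\end{proof}

\section{Landau levels on symplectic manifolds}\label{sec:landau}

We now use the lowest cluster of eigenvalues of a magnetic Laplacian. It was introduced by Guillemin and Uribe \cite{GU}, and the associated DPP is the one in \cite{Kor1,Kor2}. Those works assume that $\omega$ is smooth and integral. Theorem \ref{thm:constant} needs every $\omega\in\Omega(\M)$, so we give a direct proof by the standard comparison with the flat model.

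\begin{proposition}\label{prop:landau}
For every $\omega\in\Omega(\M)$ there is a family of projection DPPs with a bulk limit such that, uniformly in $f\in C^\infty(\M)$,
\[
\Var X_N(f)\leq\Big(\frac1{4\pi}+o(1)\Big)N^{1-\frac2d}\int_\M|df|_{g_\omega}^2\,dx .
\]
\end{proposition}

\begin{proof}
Since $\Pf\omega=1$, the metric $g_\omega$ has volume measure $\Vol$. As $p\to\infty$, choose smooth closed forms $\beta_p\to\omega$ and smooth metrics $g_p\to g_\omega$ with volume measure $\Vol$, both converging uniformly. By slowing down the approximation, we can make each of their $C^j$ norms $O(p^{1/4})$. After adding to $\beta_p$ a harmonic form of size $O(1/p)$, the form $p\beta_p/2\pi$ has integer periods. Then $-ip\beta_p$ is the curvature of a unitary connection on a Hermitian line bundle. Let $H_p$ be the operator on its sections with quadratic form $p^{-1}\int|\nabla s|_{g_p}^2dx$.

Let $x_p\to x$. We use the coordinates $\exp_{x_p}(u/\sqrt p)$ and trivialize the bundle by parallel transport along rays. The coefficients of $H_p$ then converge in $C^\infty_{\rm loc}$ to those of the Landau Hamiltonian $H$ with constant metric $g_\omega(x)$ and constant field $\omega_x$. This operator is essentially self-adjoint on $C_c^\infty$ and has spectrum $\{n,n+2,n+4,\dots\}$. The projection $\Pi$ onto its lowest level has kernel
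\[
\Pi(u,v)=(2\pi)^{-n}\exp\Big(\pm\tfrac i2\omega_x(u,v)-\tfrac14|u-v|_{g_\omega(x)}^2\Big),
\]
where the sign is a matter of convention.

\emph{The spectral gap.} Suppose that eigenvalues of $H_p$ tend to $\lambda$ along a subsequence. Normalize the eigensections to have maximum modulus $1$, attained at $x_p$, and assume $x_p\to x$. Interior elliptic estimates give in the limit a bounded solution $\phi\neq0$ of $H\phi=\lambda\phi$. By boundedness, $\|\phi\|_{L^2(D_{3R})}\lesssim\|\phi\|_{L^2(D_R)}$ along some sequence $R\to\infty$. By Caccioppoli's inequality, cutting off $\phi$ between the radii $R$ and $2R$ produces a Weyl sequence. Hence $\lambda$ is in the spectrum of $H$. It follows that, for some $\epsilon_p\to0$,
\begin{equation}\label{eq:gap}
\operatorname{spec}H_p\subset[n-\epsilon_p,n+\epsilon_p]\cup[n+2-\epsilon_p,\infty).
\end{equation}
Let $P_p=\one_{[0,n+1]}(H_p)$, and let $N$ be its rank. A Borel section of modulus one identifies sections with functions, so $P_p$ defines a projection DPP.

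\emph{The bulk limit.} Take any $x_p\to x$, and let $\Pi_p$ be $p^{-n}$ times the kernel of $P_p$ in the coordinates above. On the range of $P_p$ we have $\|H_p^js\|\leq(n+1)^j\|s\|$. Elliptic estimates and the Sobolev embedding then show that $\Pi_p$ is bounded in $C^\infty_{\rm loc}$.

For $\phi\in C_c^\infty$, let $\phi_p$ be the section given in coordinates by $p^{n/2}\phi$. If $z\notin\R$ and $\phi=(H-z)\chi$ with $\chi\in C_c^\infty$, then $\|(H_p-z)^{-1}\phi_p-\chi_p\|\to0$. Such $\phi$ are dense in $L^2$, so
\[
\langle\phi_p,(H_p-z)^{-1}\phi_p\rangle\longrightarrow\langle\phi,(H-z)^{-1}\phi\rangle\qquad\text{for all }\phi\in C_c^\infty .
\]
The spectral measures therefore converge weakly. Since $n+1$ is not in the spectrum of $H$, we get $\langle\phi_p,P_p\phi_p\rangle\to\langle\phi,\Pi\phi\rangle$. Thus $\Pi_p\to\Pi$ locally uniformly.

As $x_p$ was arbitrary, $P_p(x,x)\sim(p/2\pi)^n\sim N$ uniformly in $x$. Also \eqref{eq:bulk} holds, with $R_m(x;\cdot)$ given by the minors of
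\[
\exp\Big(i\pi\omega_x(u,v)-\tfrac\pi2|u-v|^2_{g_\omega(x)}\Big).
\]

\emph{The variance.} We use the classical $f$-sum rule. Let $s_j$ be an orthonormal basis of eigensections, with increasing eigenvalues $\sigma_j$. Integration by parts gives
\[
\sum_l(\sigma_l-\sigma_j)|\langle s_l,fs_j\rangle|^2=\langle fs_j,(H_p-\sigma_j)fs_j\rangle=\frac1p\int|df|_{g_p}^2|s_j|^2\,dx .
\]
When we add over $j\leq N$, the terms with $l\leq N$ cancel by antisymmetry. By \eqref{eq:gap},
\[
(2-2\epsilon_p)\Var X_N(f)\leq\frac1p\int|df|_{g_p}^2P_p(x,x)\,dx .
\]
The result follows because $p\sim2\pi N^{2/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (iii) implies (ii). A family as in (ii) has $\mathcal V<\infty$, so (i) follows from Proposition \ref{prop:lower}.

Assume (i). Perturb the symplectic form so that its periods are rational, rescale it, and apply Moser's theorem. This gives a smooth $\omega\in\Omega(\M)$ such that $p_0\omega/2\pi$ has integer periods for some $p_0>0$. In Proposition \ref{prop:landau} we can then take $p\in p_0\mathbb{N}$, $\beta_p=\omega$, $g_p=g_\omega$ and the powers of a single line bundle.

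In this setting, the expansion of Ma and Marinescu \cite[Theorem 0.1]{MM} shows that the probability density $r_p(x)=P_p(x,x)/N$ tends to $1$ in $C^\infty(\M)$. Solve $\Delta w_p=1-r_p$. The flow of $\nabla w_p/((1-s)r_p+s)$ for $0\leq s\leq1$ gives a diffeomorphism that sends $r_p\Vol$ to $\Vol$. These diffeomorphisms tend to the identity in $C^\infty$. The images of our processes under them are projection DPPs with $K_N(x,x)=N$. They have the same bulk limit, and the same variance bound up to a factor $1+o(1)$. As $g_\omega$ and $g$ are comparable, (iii) holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
A compact symplectic manifold has even dimension, is orientable, and has $H^2(\M;\R)\neq0$. Orientable surfaces and $\mathbb{CP}^n$ are symplectic. The other two-point homogeneous manifolds have $H^2(\M;\R)=0$. Finally, the K\"ahler surface $K3\,\#\,\overline{\mathbb{CP}}{}^2$ is homeomorphic to $3\mathbb{CP}^2\,\#\,20\overline{\mathbb{CP}}{}^2$ by Freedman's theorem \cite{Free}. The latter has no symplectic form, with either orientation, by Taubes' theorem \cite{Tau}.
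\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
The lower bound for $\inf\mathcal V$ is Proposition \ref{prop:lower}. The upper bound is Proposition \ref{prop:landau}, because $\sum_j|dF_j|_{g_\omega}^2=\|\omega^{-1}\|_1$.

When $\Pf\omega=1$, the arithmetic--geometric mean inequality gives $\|\omega^{-1}\|_1\geq d$, with equality only if $g_\omega=g$. So an almost K\"ahler metric has a family with $\mathcal V=\frac d{4\pi}$.

Conversely, if $\mathcal V=\frac d{4\pi}$, the continuous form $\omega$ of Proposition \ref{prop:lower} satisfies $g_\omega=g$. With the orientation given by $\omega^n$, we then have $*\omega=\omega^{n-1}/(n-1)!$. Both $\omega$ and $\omega^{n-1}$ are uniform limits of smooth closed forms. Hence $\omega$ is closed and coclosed as a distribution. It is therefore harmonic, and smooth by elliptic regularity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wass}]
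For the family in (iii) and $m\geq1$ we have $\mathbb{E}X_N(\varphi_m)=0$ and $\Var X_N(\varphi_m)\lesssim N^{1-2/d}\lambda_m$. By \eqref{eq:smooth} and Weyl's law,
\[
\mathbb{E}W_2^2(e^{-t\Delta}\mu_N,\Vol)\lesssim N^{-1-\frac2d}\sum_{m\geq1}e^{-2\lambda_mt}\lesssim N^{-1-\frac2d}\,t^{-\frac d2}.
\]
The choice $t=N^{-2/d}$ and the triangle inequality give the bound for $\mu_N$.

For the second part, the eigenfunctions span a dense subspace of $C^1(\M)$, so $\Phi=(\varphi_1,\dots,\varphi_{m_0})$ is an embedding for some $m_0$. Then $|F(x)-F(y)|\lesssim|\Phi(x)-\Phi(y)|$. For fixed $t$, \eqref{eq:dual} and \eqref{eq:var} with $\delta=0$ give
\[
N^2\,\mathbb{E}W_2^2(e^{-t\Delta}\mu_N,\Vol)\gtrsim\sum_{m=1}^{m_0}\Var X_N(\varphi_m)\gtrsim\sum_j\Var X_N(F_j).
\]
Finally, $\mathcal V=\infty$ by Proposition \ref{prop:lower}.
\end{proof}

\section{A localized variation of the harmonic ensemble}\label{sec:slow}

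Cutting the harmonic ensemble along a partition lowers its variance, but it destroys the bulk limit near the walls. We avoid this by splitting the frequencies into many shells and using a different partition for each one. Then every point is near a wall for only a few shells.

Let $P=\one_{[0,L^2]}(\Delta)$, with rank $N_L\approx L^d$. For $\chi\in C_c^\infty((0,1))$, the semiclassical functional calculus \cite[Chapter 14]{Zw} gives, uniformly on $\M$,
\begin{equation}\label{eq:calc}
|\chi(\Delta/L^2)(x,y)|\leq\frac{C_\chi L^d}{(1+L\,d(x,y))^{d+2}},\qquad
\frac{\chi(\Delta/L^2)(x,x)}{N_L}\longrightarrow I(\chi):=\frac1{|D_1|}\int_{D_1}\chi(|\xi|^2)\,d\xi .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Fix a large integer $J$, and split $D_1$ into $J$ radial shells of equal volume. Approximating their indicators, choose $\chi_1,\dots,\chi_J\in C_c^\infty((0,1))$ with disjoint supports, $0\leq\chi_j\leq1$, and $I(4\chi_j^4-3\chi_j^2)>\frac1J(1-\frac1J)$. Put $T_j=\chi_j(\Delta/L^2)$. The number $R$ below is large in terms of these choices, and $L$ is large in terms of $R$.

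Let $\ell=5JR/L$, let $\{z_i\}$ be a maximal $\ell$-separated set, and put $r_j=\ell(1+j/J)$. For each $j$, remove from $\M$ the points $x$ with $|d(x,z_i)-r_j|\leq R/L$ for some $i$. Divide the rest into cells according to which of the balls $D(z_i,r_j)$ contain the point, and call this collection $\mathcal Q_j$. Its cells have diameter at most $4\ell$, and different cells are at distance at least $2R/L$.

The ball $D(x,R/L)$ lies in one cell of $\mathcal Q_j$ unless $|d(x,z_i)-r_j|\leq2R/L$ for some $i$. Each $z_i$ can cause this for at most one $j$, and only if $d(x,z_i)\leq3\ell$. So every $x$ has at most $C_0$ exceptional values of $j$, where $C_0$ depends only on $\M$.

Define
\[
A_j=\sum_{Q\in\mathcal Q_j}\one_QT_j^2\one_Q,\qquad\Pi_j=\one_{[3/4,1]}(A_j),\qquad Y_j=\Pi_jT_j^2\Pi_j+1-\Pi_j .
\]
By \eqref{eq:calc} and Schur's test, $\|\sum_{Q\neq Q'}\one_QT_j^2\one_{Q'}\|\leq\frac14$ for large $R$. Hence $\frac12\leq Y_j\leq1$, and
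\[
P_j=T_j\Pi_jY_j^{-1}\Pi_jT_j
\]
is the orthogonal projection onto the range of $T_j\Pi_j$. These ranges are orthogonal to each other, so $P'=\sum_jP_j$ is a projection and $P'\leq P$.

Since $\one_{[3/4,1]}(a)\geq4a-3$ on $[0,1]$, we have $P_j\geq T_j\Pi_jT_j\geq T_j(4A_j-3)T_j$. Suppose that $D(x,R/L)\subset Q\in\mathcal Q_j$, and put $\phi=T_j(\cdot,x)$. Then
\[
P_j(x,x)\geq4\|T_j\one_Q\phi\|^2-3\|\phi\|^2\geq(4T_j^4-3T_j^2)(x,x)-8\|\phi\|\,\|\one_{\M\setminus Q}\phi\| .
\]
By \eqref{eq:calc} the last term is $O(N_L/R)$, so $P_j(x,x)\geq\frac{N_L}J(1-\frac1J)$. Adding over the values of $j$ that are not exceptional, $P'(x,x)\geq N_L(1-\frac{C_0+1}J)$ for all $x$. The kernel of $P-P'$ is positive semi-definite and $P(x,x)\sim N_L$, so
\begin{equation}\label{eq:close}
\sup_{x,y}|P(x,y)-P'(x,y)|\leq\Big(\frac{C_0+1}J+o(1)\Big)N_L .
\end{equation}

For the variance, Schur's test gives $\|[f,T_j]\|\leq C_J\Lip(f)/L$. The same bound holds for $[f,\Pi_j]$, because $\Pi_j$ is block diagonal over the cells. By the Leibniz rule it also holds, with a larger $C_J$, for $Y_j$, $Y_j^{-1}$ and $P'$. If $N$ is the rank of $P'$, its DPP satisfies
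\[
\Var X_N(f)=\|[f,P']P'\|_{\HS}^2\leq C_J^2\,NL^{-2}\Lip(f)^2 .
\]
Now let $J=J(L)$ tend to infinity slowly enough. Then \eqref{eq:close} shows that $N\sim N_L$ and that $P'$ has the same bulk limit as $P$. For large $L$, the last bound is at most $\psi(N)N^{1-2/d}\Lip(f)^2$.
\end{proof}

\end{document}
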